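# A Short Proof of the Additive Guarantee for Targeted Influence Maximization with Non-Target Constraints

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the Constrained Targeted Influence Maximization problem, we choose at most $k$ seeds to influence as many *targets* as possible, while influencing at most $\theta$ *non-targets*, both in expectation. Somisetty (2017) proved that, under the independent cascade model, the greedy algorithm influences at least $(1-1/e)[OPT_{k,1}-k\cdot Diff_\theta]$ targets, where $Diff_\theta$ depends on the network. We prove this theorem with one union bound and one telescoping sum. The proof removes the factor $1-1/e$, raises the benchmark to $OPT_{k,\theta+1}$, and applies to every set of exactly $k$ nodes. An example with $\theta=0$ shows that the coefficient $k$ cannot be lowered. We also show that a second guarantee in the same work, relative to robust optimal sets, is false as stated for every $k\ge2$. It holds when a robust set exists and the greedy run selects only targets.

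## CHAPTER 1. INTRODUCTION

A viral marketing campaign recruits a few people, called the *seed set*, and counts on them to pass its message through a social network. The message may also reach people whom the campaign wishes to avoid. Choosing seeds then becomes a constrained optimization problem, and we would like to know what simple algorithms guarantee for it.

### 1.1 Background

Without the constraint, the expected spread is monotone and submodular, so greedy selection achieves a $1-1/e$ fraction of the optimum (Nemhauser et al. (1978); Kempe et al. (2003)). With the constraint, the usual argument breaks down, because a node of the optimal set may no longer be a legal addition to the greedy set.

### 1.2 Driving Problem

Somisetty (2017), which we call *the thesis*, handles this obstacle with an additive error. Its Theorem 2 states that the greedy output $S_k$ satisfies

$$\sigma_T(S_k)\ \ge\ (1-1/e)\,[\,OPT_{k,1}-k\cdot Diff_\theta\,]. \tag{1.1}$$

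The notation is defined in Chapter 3. We take (1.1) as the main theorem, since it is the one that compares the algorithm with an optimum of the constrained problem itself.

The original proof builds a second sequence of sets under the relaxed threshold $\theta+1$. It compares that sequence with the optimum by submodularity, transfers the comparison to the greedy sequence, and solves a recurrence with an error term. Our aim is to prove (1.1) without these steps.

### 1.3 Contributions

All results are for the independent cascade model, with $1\le k\le|V|$ and $\theta\ge0$.

1. We give a direct proof of a stronger form of (1.1), valid for every set of $k$ nodes (Theorem 1). It uses no auxiliary sets, submodularity, recurrence or estimate involving $e$. It also shows that (1.1) does not depend on the greedy rule.
2. We show that the coefficient $k$ in (1.1) cannot be lowered, already at $\theta=0$ (Theorem 4).
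3. We refute the robust optimality guarantee, Theorem 3 of the thesis, for every $k\ge2$ (Theorem 5). We prove it when a robust set exists and the run selects only targets (Theorem 3). This repair uses the classical argument, and we claim no simplification for it.

### 1.4 Organization

Chapter 2 reviews the diffusion model and earlier analyses. Chapter 3 defines the problem and proves the guarantees. Chapter 4 tests their limits on explicit networks, and Chapter 5 concludes.

## CHAPTER 2. REVIEW OF LITERATURE

### 2.1 Independent Cascade Model

We use the model as formulated by Kempe et al. (2003). Each edge of a finite directed graph $G=(V,E)$ carries a probability. The seeds start active. A newly active node tries each outgoing edge once, and activates the other endpoint with that edge's probability, independently of all other trials.

As Kempe et al. observed, all trials can be performed in advance. The final active set $A(S)$ then consists of the nodes reachable from $S$ along successful edges, including $S$ itself. Hence, in every outcome,

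$$A(S)=\bigcup_{v\in S}A(\{v\}).$$

For $L\subseteq V$, put $\sigma_L(S)=\mathbb E\,|A(S)\cap L|$, and write $\sigma_L(v)$ for $\sigma_L(\{v\})$. The union formula immediately gives

$$\sigma_L(S)\le\sigma_L(S')\quad\text{whenever } S\subseteq S', \tag{2.1}$$

$$\sigma_L(S)\le\sum_{v\in S}\sigma_L(v). \tag{2.2}$$

The main proof uses nothing else about diffusion.

### 2.2 Greedy Algorithm

Nemhauser et al. (1978) showed that each greedy step closes at least a $1/k$ fraction of the remaining gap to the optimum. Goundan and Schulz (2007) studied the same analysis when the greedy choice is only approximate. The proof of (1.1) in the thesis follows this pattern, and it is the only earlier proof of (1.1) that we know.

Both of our ingredients are familiar. Bounding the optimum by $k$ times the best singleton is the first step of the analysis of Nemhauser et al., and a special case of the online bound of Leskovec et al. (2007). Comparing the smallest marginal gain with singleton values is the idea behind *curvature* (Conforti and Cornuéjols (1984)), which Friedrich et al. (2019) also apply to subadditive functions. Our contribution is the observation that these two estimates already imply (1.1).

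### 2.3 Variations of Influence Maximization

Li et al. (2011) considered influence on labeled nodes, and the thesis added the limit on non-targets. Padmanabhan et al. (2018) continued the study of that problem. Padmanabhan et al. (2023) treated general submodular constraints and obtained a greedy bound of the form $(1-1/e)f(OPT)-A$, with a data-dependent error $A$. We address the statements of the thesis and make no claim about these later bounds.

## CHAPTER 3. PROPOSED METHOD

### 3.1 Problem Definition

The nodes are partitioned into targets $T$ and non-targets $N$. Fix an integer $1\le k\le|V|$ and a threshold $\theta\ge0$. A set $S$ is *feasible* if $\sigma_N(S)\le\theta$. Let $\sigma_T(S,\theta)$ equal $\sigma_T(S)$ if $S$ is feasible, and $0$ otherwise.

**Problem 1. Constrained Targeted Influence Maximization.** *Find a set attaining*

$$OPT_{k,\theta}=\max\{\sigma_T(S): |S|\le k,\ \sigma_N(S)\le\theta\}.$$

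### 3.2 Baseline Greedy Algorithm

**Algorithm 1** (Somisetty (2017)). Start with $S_0=\emptyset$. For $i=1,\dots,k$, choose $v\notin S_{i-1}$ maximizing $\sigma_T(S_{i-1}\cup\{v\},\theta)$, and set $S_i=S_{i-1}\cup\{v\}$. Return $S_k$.

Ties are broken arbitrarily. As in the analysis of the thesis, spreads are evaluated exactly. The error term is defined there as follows:

$$
\begin{aligned}
Best_\theta&=\max\{\sigma_T(v):\sigma_N(v)\le\theta+1\},\\
gain_S(v)&=\max\{\sigma_T(S\cup\{v\},\theta)-\sigma_T(S,\theta),\ 0\},\\
LGain_\theta&=\min\{gain_S(v): |S|\le k,\ v\notin S\},\\
Diff_\theta&=Best_\theta-LGain_\theta .
\end{aligned}
$$

We set $Best_\theta=0$ if no node qualifies. The thesis does not explicitly exclude $v\in S$ from the minimum, and allowing it would force $LGain_\theta=0$. We have chosen the reading that makes the theorem stronger. The proof is valid under both.

**Theorem 1.** *Every set $S$ of exactly $k$ nodes satisfies*

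$$\sigma_T(S,\theta)\ \ge\ OPT_{k,\theta+1}-k\cdot Diff_\theta .$$

*In particular, the output of Algorithm 1 satisfies (1.1).*

*Proof.* Let $O$ attain $OPT_{k,\theta+1}$. By (2.1), each $o\in O$ has $\sigma_N(o)\le\theta+1$, so $\sigma_T(o)\le Best_\theta$. By (2.2),

$$OPT_{k,\theta+1}\le k\cdot Best_\theta. \tag{3.1}$$

We also have

$$\sigma_T(S,\theta)\ge k\cdot LGain_\theta. \tag{3.2}$$

This is clear if $LGain_\theta=0$. Otherwise, insert the $k$ nodes of $S$ one at a time into the empty set. Each gain is positive and therefore equals the actual increase of $\sigma_T(\cdot,\theta)$, so each insertion adds at least $LGain_\theta$.

Subtracting (3.2) from (3.1) gives the first claim. For the second, put $X=OPT_{k,1}-k\cdot Diff_\theta$. Since $OPT_{k,1}\le OPT_{k,\theta+1}$,

$$\sigma_T(S_k)\ge\sigma_T(S_k,\theta)\ge\max\{X,0\}\ge(1-1/e)X. \qquad\square$$

This completes the proof of the main theorem. The proof has three further consequences.

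- **The benchmark.** The thesis remarks, without proof, that its argument extends to $OPT_{k,\theta}$. Theorem 1 gives such an extension with the same error term, since $OPT_{k,\theta}\le OPT_{k,\theta+1}$.
- **The reach of (1.1).** If some set of at most $k+1$ nodes is infeasible, then $LGain_\theta=0$, and (3.1) makes the right side of (1.1) nonpositive. This is a limitation of the original statement. It also shows that (1.1) still holds if the algorithm stops early when no feasible addition exists.
- **A bound for a given run.** Inequality (3.2) uses only the $k$ gains along one ordering of $S$. For Algorithm 1, we may therefore replace $LGain_\theta$ by the smallest gain in its own run, which is at least as large.

### 3.3 Robust Optimality

Following the thesis, call $R$ *$(k,\theta)$-robust* if $|R|\le k$ and $\sigma_N(R\cup S')\le\theta$ for every $S'\subseteq T$ with $|S'|\le k$. When such a set exists, let $RobOPT_{k,\theta}$ be the largest value of $\sigma_T(R)$ over robust sets.

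Theorem 3 of the thesis asserts that $\sigma_T(S_k)\ge(1-1/e)RobOPT_{k,\theta}$. Chapter 4 shows that this is false without a further hypothesis. We prove it under such a hypothesis, using the argument of Nemhauser et al. (1978) with an additive shift.

**Lemma 2.** *Let $\emptyset=S_0\subseteq\dots\subseteq S_k$, let $|O|\le k$, and let $d\ge0$. Suppose that $\sigma_T(S_i\cup\{o\})\le\sigma_T(S_{i+1})+d$ for all $0\le i<k$ and $o\in O$. Then*

$$\sigma_T(S_k)\ge(1-1/e)[\sigma_T(O)-kd].$$

*Proof.* A target reached from $O$ is either reached from $S_i$, or reached from some $o\in O$ but not from $S_i$. Hence

$$
\begin{aligned}
\sigma_T(O)-\sigma_T(S_i)&\le\sum_{o\in O}[\sigma_T(S_i\cup\{o\})-\sigma_T(S_i)]\\
&\le k[\sigma_T(S_{i+1})-\sigma_T(S_i)+d].
\end{aligned}
$$

With $r_i=\sigma_T(O)-kd-\sigma_T(S_i)$, this reads $r_{i+1}\le(1-1/k)r_i$. If $r_0\ge0$, then $r_k\le r_0/e$, so $\sigma_T(S_k)=r_0-r_k\ge(1-1/e)r_0$. If $r_0<0$, the claim is trivial. $\square$

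**Theorem 3.** *Suppose that a $(k,\theta)$-robust set exists and that a run of Algorithm 1 selects only targets. Then $S_k$ is feasible and $\sigma_T(S_k)\ge(1-1/e)RobOPT_{k,\theta}$.*

*Proof.* Let $R$ attain $RobOPT_{k,\theta}$. For each $i\le k$, the set $R\cup S_i$ is feasible by robustness. By (2.1), so are $S_i$ and every $S_i\cup\{o\}$ with $o\in R$. For $i<k$, it follows that $\sigma_T(S_i\cup\{o\})\le\sigma_T(S_{i+1})$, by the greedy rule if $o\notin S_i$ and by (2.1) if $o\in S_i$. Apply Lemma 2 with $O=R$ and $d=0$. $\square$

## CHAPTER 4. RESULTS ON EXAMPLE NETWORKS

### 4.1 Setup

For $m\ge1$, define a network $H_{k,m}$ in which every edge has probability $1$. Its only non-targets are $x$ and $y$. It has $k$ target nodes called *hubs*, each pointing to $y$ and to $m$ leaves of its own. The node $x$ points to $m+2$ leaves of its own. All leaves are targets, and there are no other edges.

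Table 4.1: Spreads of single nodes in $H_{k,m}$

| Node | $\sigma_T$ | Non-targets reached |
|---|---|---|
| $x$ | $m+2$ | $x$ |
| hub | $m+1$ | $y$ |
| leaf | $1$ | none |
| $y$ | $0$ | $y$ |

The set $R$ of all hubs has $\sigma_T(R)=k(m+1)$ and $\sigma_N(R)=1$.

### 4.2 The Additive Term

**Theorem 4.** *Fix $k\ge1$, $\alpha>0$ and $0\le c<k$. For $\theta=0$ and all sufficiently large $m$, Algorithm 1 on $H_{k,m}$ satisfies*

$$\sigma_T(S_k)<\alpha\,[\,OPT_{k,1}-c\cdot Diff_0\,].$$

*Proof.* At threshold $0$, only sets of leaves are feasible, so $\sigma_T(S_k)=k$. Also $OPT_{k,1}\ge k(m+1)$ and $Diff_0\le Best_0=m+2$. The bracket is therefore at least $k(m+1)-c(m+2)$, which tends to infinity with $m$. $\square$

### 4.3 The Robust Guarantee

**Theorem 5.** *For $k\ge2$ and $\theta=1$, Algorithm 1 on $H_{k,m}$ satisfies*

$$\frac{\sigma_T(S_k)}{RobOPT_{k,1}}\le\frac{m+k+1}{k(m+1)}.$$

*The right side tends to $1/k<1-1/e$ as $m\to\infty$.*

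*Proof.* No set of targets reaches a non-target other than $y$. Thus $R$ is $(k,1)$-robust, and $RobOPT_{k,1}\ge k(m+1)$.

The algorithm first selects $x$, the unique best singleton. Adding a hub or $y$ would now activate a second non-target. Each of the remaining $k-1$ steps therefore selects a leaf of a hub and gains one target. Hence $\sigma_T(S_k)=m+k+1$. $\square$

For instance, with $k=2$ and $m=7$, the algorithm reaches $10$ targets and a robust set reaches $16$. The ratio $0.625$ is below $1-1/e$.

The argument in the thesis assumes that Algorithm 1 does at least as well as a variant restricted to target seeds. In this instance the variant selects both hubs and reaches $16$, so the assumption fails.

The restricted variant does not satisfy the claimed bound either. Take a single non-target pointing to $m\ge k$ target leaves, with all probabilities $1$ and $\theta=1$. The non-target alone forms a robust set of value $m$, whereas the variant obtains only $k$. Theorem 3 must therefore assume that the *unrestricted* run selects only targets.

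## CHAPTER 5. SUMMARY AND DISCUSSION

The additive guarantee (1.1) follows from two estimates: the optimum is at most $k\cdot Best_\theta$, and any $k$ nodes achieve at least $k\cdot LGain_\theta$. Their difference is exactly the error term of the thesis. This proves the theorem in full, with a better constant and a benchmark at least as large. The robust guarantee is false in general, and holds when a robust set exists and the run selects only targets.

### 5.1 Future Work

1. **Network conditions.** It would be useful to identify natural classes of networks on which Algorithm 1 retains a constant fraction of the robust optimum even when it selects non-targets.
2. **Multi-Greedy.** Theorem 1 applies to any algorithm that returns $k$ nodes. Explaining the empirical advantage of the Multi-Greedy algorithm of the thesis therefore requires a finer error term than $Diff_\theta$.
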